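# WHEN DOES MARGINALIZATION HELP A MULTI-STEP GIBBS SAMPLER?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Marginal Markov chain Monte Carlo methods modify a Gibbs sampler by drawing working parameters together with the model parameters. Their theoretical guarantees concern two-step samplers, and van Dyk (2010) suggested that similar guarantees hold for any number of steps. We show that the matter is decided by the *scan*, the rule that orders the steps. Consider stationary scans that ignore the state and never repeat a step immediately, and estimates that average over all steps. Marginalization can never increase the Monte Carlo variance if and only if the scan is *reflection positive*. The same condition is necessary and sufficient for Peskun's ordering. With three or more steps it fails for every scan that visits each step within a bounded time. For irreducible Markov scans it is equivalent to reversibility, and it is then also necessary and sufficient for the ordering of convergence rates. For the usual fixed order of $P\ge3$ steps, the worst-case increase in asymptotic variance is exactly a factor $1/\sin^2(\pi/P)$, or $1/\sin^2\{\pi/(2P)\}$ if the state is recorded once per iteration. A simple random order restores the guarantee, with at most $2-2/P$ times the variance of the fixed order. No scan with the guarantee has a worst-case factor below $2-4/P$.

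*Key words and phrases:* Asymptotic variance, blocking, Gibbs sampler, marginal data augmentation, partial marginalization, Peskun ordering, reflection positivity, working parameters.

## 1. Conditioning Less in MCMC

Many improvements to the Gibbs sampler rest on one principle: a step that conditions on less should give a better sampler. Blocking, collapsing and marginal data augmentation all apply it. For two-step samplers it is supported by theorems. Meng and van Dyk (1999), Liu and Wu (1999) and Hobert and Marchev (2008) showed that marginalizing a working parameter cannot harm the chain of the untransformed parameter, and that a Haar working prior is at least as good as any proper one.

Van Dyk (2010) carried these methods over to samplers with many steps, each of which may draw any part of the working parameter. He expected that drawing more of it in any step, or making its prior more diffuse, would improve the sampler. He left this unproved, noting that the parameters of interest no longer form a Markov chain by themselves.

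Earlier results for more than two steps do not settle the question. Liu, Wong, and Kong (1994) and van Dyk and Park (2008) order operator norms, which only bound the rate of convergence. Roberts and Sahu (1997) give Gaussian examples in which blocking worsens the rate itself. Mak and Hobert (2026) show that blocked and collapsed samplers inherit the existence of a spectral gap. Greenwood, McKeague, and Wefelmeyer (1998), Gaitonde and Mossel (2024) and Kwon (2026) compare different scans of the same steps.

The closest work concerns the ordering of Peskun (1973) and Tierney (1998). It applies directly when the steps are chosen independently at random. Maire, Douc, and Olsson (2014) extended it to two alternating reversible kernels. Andrieu (2016) discusses the difficulty of going beyond two, and Andrieu and Livingstone (2021) treat chains that are reversible up to an involution. All of these are sufficient conditions.

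This article gives a condition that is both necessary and sufficient. It is the reflection positivity of Osterwalder and Schrader (1973) and Fröhlich et al. (1978), applied to the random sequence of steps. We also determine exactly how much can be lost under the fixed order used in practice.

Our proof of sufficiency uses Tierney's interpolation argument. For reversible Markov scans, that direction can also be deduced from Maire, Douc, and Olsson (2014). The main new ingredient is the converse, which turns any failure of reflection positivity in a non-repeating scan into a Gibbs sampler that is harmed by one scalar working parameter. It uses variables indexed by words, a device familiar from the study of positive noncommutative polynomials (McCullough (2001)).

Section 2 reviews marginal samplers and gives two examples. Section 3 introduces scans and reflection positivity, Section 4 states the results, and Section 5 discusses their scope. Proofs and calculations are in the Appendix.

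## 2. Background

### 2.1. Partially marginalized Gibbs samplers

Let $X$ have distribution $\mu$ on a standard Borel space. A *Gibbs step* redraws $X$ from its conditional distribution given a $\sigma$-field $\mathcal F_p$. On the real Hilbert space $L^2_0(\mu)$ of mean-zero functions, it acts as the orthogonal projection $Q_p=E(\cdot\mid\mathcal F_p)$. A sampler consists of $P\ge2$ such steps. A second sampler, marked throughout by a prime, *conditions less* if
$$\mathcal F'_p\subset\mathcal F_p,\qquad p=1,\dots,P. \tag{2.1}$$
In that case each $Q_p-Q'_p$ is positive semidefinite.

Suppose the target is the distribution of $\psi=(\psi_1,\dots,\psi_P)$. The partially marginalized Gibbs (PMG) sampler of van Dyk (2010) uses a working parameter $\alpha$ and invertible transformations $\tilde\psi_p=\mathcal D_{\alpha,p}(\psi_p)$. For the moment, give $\alpha$ a proper prior independent of $\psi$. Step $p$ draws $\tilde\psi_p$ and a subvector $\alpha_{(p)}$, holding fixed the other blocks $\tilde\psi_{-p}$ and the remaining components $\alpha^c_{(p)}$. Thus
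$$X=(\psi,\alpha),\qquad \mathcal F_p=\sigma(\tilde\psi_{-p},\alpha^c_{(p)}).$$
Enlarging any $\alpha_{(p)}$ gives (2.1). If every $\alpha_{(p)}$ is empty, $\psi$ follows the standard Gibbs sampler.

We also allow flat priors on location working parameters, for which $\tilde\psi=\psi+\sum_j\alpha_jd_j$. Step $p$ then redraws $\psi$ from the target restricted to an affine subspace, whose directions are the coordinates of $\psi_p$ and the $d_j$ belonging to $\alpha_{(p)}$ (Liu and Wu (1999); Liu and Sabatti (2000)). This is a Gibbs step for $X=\psi$, and we take it as the definition of the flat-prior sampler.

### 2.2. Motivating examples

*Logistic Mixed Model.* With $r$ covariates, the slice sampler of Damien, Wakefield, and Walker (1999) has $P=2r+1$ steps. One draws the auxiliary variables. For each covariate, one step draws the random effects and another draws the fixed effect and the variance component. Van Dyk (2010) adds a flat location parameter to the last of these, so that it conditions on those random effects only through their differences. When the posterior is proper, this is an instance of (2.1). His simulations show large gains.

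*Gaussian Example.* The same recentering can do harm. Let $\psi$ be trivariate Gaussian with mean zero and precision matrix
$$A=\begin{pmatrix}1&\varrho&c\\ \varrho&1&-c\\ c&-c&1\end{pmatrix},\qquad |\varrho|<1,\quad 2c^2<1-\varrho. \tag{2.2}$$
Update $\psi_1,\psi_2,\psi_3$ in that order. For the marginal sampler, set $\tilde\psi=(\psi_1+\alpha,\psi_2+\alpha,\psi_3)$, give $\alpha$ a flat prior, and draw it together with $\psi_3$. For $\varrho=0.9$ and $c=0.2$, Appendix B gives the following values per iteration.

| | Standard sampler | Marginal sampler |
|---|---|---|
| Asymptotic variance for $\psi_3$ | 225 | 280.9 |
| Rate of convergence | 0.963 | 0.971 |

## 3. Scans for Marginal Samplers

### 3.1. Scans and Monte Carlo error

A *scan* is a stationary sequence $(i_t)_{t\in\mathbb Z}$ with values in $\{1,\dots,P\}$, generated without reference to the state. We take $X_0\sim\mu$ and obtain $X_t$ from $X_{t-1}$ by Step $i_t$. A periodic order becomes a scan when its starting position is chosen uniformly. The *cyclic scan* repeats $1,\dots,P$.

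A scan is *non-repeating* if $i_t\ne i_{t+1}$ almost surely. This is a natural restriction for Gibbs steps, because $Q_p^2=Q_p$.

To include Metropolis–Hastings updates, let Step $p$ be any $\mu$-reversible kernel $K_p$. For $g\in L^2_0(\mu)$, the lag-$k$ autocovariance of $g(X_t)$ is
$$c_k=E\langle g,K_{i_1}\cdots K_{i_k}g\rangle .$$
We measure Monte Carlo error by
$$v_\lambda(g)=c_0+2\sum_{k\ge1}\lambda^kc_k\quad(0<\lambda<1),\qquad v_1(g)=\limsup_{\lambda\uparrow1}v_\lambda(g). \tag{3.1}$$
If the run length $T$ is independent and geometric with mean $1/(1-\lambda)$, then $v_\lambda(g)=\operatorname{Var}\{\sum_{t=1}^Tg(X_t)\}/E(T)$. Hence $v_1(g)$ is the usual asymptotic variance per step whenever that limit exists. Taking $g$ to be a function of $\psi$ measures the quality of the $\psi$ draws, whether or not they are Markovian.

### 3.2. Reflection positivity

**Definition.** A scan is *reflection positive* if, for every $p$, every $n\ge1$ and every real function $\phi$ on $\{1,\dots,P\}^n$,
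$$E\big[\,1\{i_0=p\}\;\phi(i_{-1},\dots,i_{-n})\;\phi(i_1,\dots,i_n)\,\big]\ge0. \tag{3.2}$$

The same function is applied to the future and to the past read backwards. The condition holds whenever these two sequences are conditionally independent and identically distributed given $i_0$. Independent choices of steps have this property, and so does the following scan.

**Uniform Non-Repeating Scan:** After Step $p$, choose one of the other $P-1$ steps with equal probabilities.

When $P=2$ this is the cyclic scan. That coincidence explains the special position of two-step samplers.

## 4. Theoretical Results

### 4.1. A necessary and sufficient condition

Recall that $K'$ dominates $K$ *in Peskun's sense* if $K'(x,B)\ge K(x,B)$ whenever $x\notin B$. For $\mu$-reversible kernels this implies that $K-K'$ is positive semidefinite (Tierney (1998)).

**Theorem 1.** *Fix a scan.*

**(i)** *Suppose it is reflection positive. If $K_p$ and $K'_p$ are $\mu$-reversible and every $K_p-K'_p$ is positive semidefinite, then $v'_\lambda(g)\le v_\lambda(g)$ for all $g\in L_0^2(\mu)$ and $\lambda\in(0,1]$. In particular, this holds for Gibbs steps satisfying (2.1).*

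**(ii)** *Suppose it is not reflection positive. Then there are reversible kernels on a finite set, with each $K'_p$ dominating $K_p$ in Peskun's sense, and a function $g$, such that $v'_\lambda(g)>v_\lambda(g)$ for all $\lambda\in(0,1]$.*

**(iii)** *Suppose it is non-repeating and not reflection positive. Then there are a standard Gibbs sampler, a corresponding PMG sampler, and a function $g(\psi)$, such that $v'_\lambda(g)>v_\lambda(g)$ for all $\lambda\in(0,1]$. The PMG sampler has one scalar working parameter, which has a proper prior and is drawn in one step.*

In (ii) and (iii) the autocovariances are summable, so $v_1$ and $v'_1$ are ordinary asymptotic variances. The first consequence is that no scheme organized in sweeps of bounded length has the guarantee.

**Corollary 1.** *Let $P\ge3$, and suppose that for some $L$ every $L$ consecutive positions of the scan contain all $P$ steps almost surely. Then the scan is not reflection positive.*

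Thus Theorem 1(iii) applies to the cyclic scan, to back-and-forth scans, to schemes that nest a fixed number of inner iterations, and to scans that permute the steps afresh in each iteration. In each case immediate repetitions are understood to be skipped.

Under a reflection positive scan, on the other hand, van Dyk's expectations hold in the following form.

**Corollary 2.** *Fix a reflection positive scan, a square-integrable function $g(\psi)$ with mean zero, and $\lambda\in(0,1]$.*

**(i)** *Drawing more components of $\alpha$ in any step does not increase $v_\lambda(g)$. In particular, no PMG sampler is worse than the standard Gibbs sampler with the same scan.*

**(ii)** *For location working parameters with independent $\mathrm N(0,\omega_j^2)$ priors, $v_\lambda(g)$ is nonincreasing in each $\omega_j^2$. The flat prior is at least as good as every proper prior.*

### 4.2. Markov scans and rates of convergence

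Suppose the scan is a Markov chain with transition matrix $\Pi$. Then $(i_t,X_t)$ is a Markov chain. Its *rate* $\rho$ is the spectral radius of its transition operator on the functions $f(p,x)$ with $f(p,\cdot)\in L^2_0(\mu)$ for each $p$. For the cyclic scan, $\rho^P$ is the usual $L^2$ rate per iteration. With a proper working prior, $\rho$ refers to the joint chain of $(\psi,\alpha)$.

**Theorem 2.** *For an irreducible, non-repeating Markov scan, the following are equivalent.*

**(a)** *$\Pi$ is reversible.*

**(b)** *The scan is reflection positive.*

**(c)** *For every $\mu$ and all Gibbs steps satisfying (2.1), $\rho'\le\rho$.*

*If $\Pi$ is not reversible, (c) fails for two flat-prior PMG samplers of a Gaussian target in dimension $P+1$. They differ only in whether one scalar working parameter is drawn in one step.*

### 4.3. The worst case under a fixed order

We now run Gibbs steps in the order $1,\dots,P$ and ask how large the loss can be. Give the state after Step $p$ a weight $a_p\ge0$, where $\sum_pa_p=1$, and extend the weights periodically. The asymptotic variance per iteration is
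$$\sigma^2(g)=\lim_{T\to\infty}\frac1T\operatorname{Var}\Big\{\sum_{t=1}^{TP}a_tg(X_t)\Big\}.$$
Equal weights give $v_1=P\sigma^2$. The choice $a_P=1$ records the state once per iteration. If only one step changes the value of $g$, then $\sigma^2(g)$ does not depend on the weights.

Put $\theta_p=\sum_{q<p}a_q$ and define the skew-symmetric matrix
$$C_{pq}=\operatorname{sgn}(p-q)-2(\theta_p-\theta_q). \tag{4.1}$$
It acts on $P$-tuples of functions, for which we write $\langle w,u\rangle=\sum_p\langle w_p,u_p\rangle$. A *decomposition* of $g$ is a tuple $w$ with $Q_pw_p=0$ for each $p$ and $\sum_pw_p=g$. The smallest norm of a decomposition is closely related to the information bound of Greenwood, McKeague, and Wefelmeyer (1998). The next result identifies the decomposition that gives the actual variance. It needs no ergodicity assumption.

**Lemma 1.** *If $g$ has no decomposition, then $\sigma^2(g)=\infty$. Otherwise there is a unique decomposition $u$ such that*
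$$\langle w,(I-C)u\rangle=\|u\|^2\quad\text{for every decomposition }w, \tag{4.2}$$
*and $\sigma^2(g)=\|u\|^2$.*

**Theorem 3.** *Let $P\ge3$ and assume (2.1).*

**(i)** *If the weights are equal, or if only one step of each sampler changes the value of $g$, then*
$$\sigma'^2(g)\le\frac{\sigma^2(g)}{\sin^2(\pi/P)}.$$

**(ii)** *If the state is recorded once per iteration, then for every $g\in L^2_0(\mu)$,*
$$\sigma'^2(g)\le\frac{\sigma^2(g)}{\sin^2\{\pi/(2P)\}}.$$

*Neither constant can be reduced. Both are approached by adding one flat scalar location parameter, drawn in one step, to standard Gibbs samplers for Gaussian targets. In (i), $g$ may be taken to be an untransformed coordinate.*

The factor in (i) is $4/3$ for three steps, $2$ for four steps and $4$ for six steps. It grows like $P^2/\pi^2$.

*Gaussian Example.* In (2.2), let $c^2=0.4(1-\varrho)$ and $\varrho\uparrow1$. The ratio of the asymptotic variances for $\psi_3$ tends to $4/3$, so three scalar components already approach the worst case.

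*Logistic Mixed Model.* With one covariate, the fixed effect and the variance component change in only one of the three steps. For every data set with a proper posterior, and every square-integrable function of these two parameters, the marginal slice sampler therefore has at most $4/3$ times the asymptotic variance of the standard one.

### 4.4. The cost of the guarantee

Replacing the cyclic scan by a reflection positive one has a cost. For large $P$, the best attainable worst-case cost is essentially a factor of two.

**Theorem 4.** *Let $P\ge3$, and write $v_1^{\rm cyc}$ for the asymptotic variance per step under the cyclic scan.*

**(i)** *For all Gibbs steps and all $g\in L^2_0(\mu)$, the uniform non-repeating scan satisfies $v_1(g)\le(2-2/P)\,v_1^{\rm cyc}(g)$.*

**(ii)** *For every reflection positive scan, there are a standard Gibbs sampler and a function $g$ with $0<v_1^{\rm cyc}(g)<\infty$ and $v_1(g)\ge(2-4/P)\,v_1^{\rm cyc}(g)$.*

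## 5. Concluding Remarks

Whether conditioning less is always safe depends on the order of the updates. With few steps the possible loss under a fixed order is small, and there is little reason to change current practice. With many steps it can be of order $P^2$. The uniform non-repeating scan removes that risk. Under it every further marginalization is harmless, and the asymptotic variance is at most twice that of the original cyclic Gibbs sampler.

These are statements about guarantees that hold for all targets, and they do not account for differences in computing time between steps. In a particular model, marginalization may help greatly under any scan. We have not treated scans that depend on the state, or improper working priors other than flat priors on location parameters.

## Appendix

## A. Proofs

### A.1. Proof of Theorem 1(i)

It suffices to take $\lambda<1$. Let $D_p=K_p-K'_p$. For $0\le\tau\le1$, the operators $L_p=K_p-\tau D_p$ are self-adjoint contractions. Define
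$$F(\tau)=\sum_{k\ge0}\lambda^kE\langle g,L_{i_1}\cdots L_{i_k}g\rangle,\qquad f(j_1,j_2,\dots)=\sum_{k\ge0}\lambda^kL_{j_1}\cdots L_{j_k}g.$$
Then $v_\lambda=2F(0)-\|g\|^2$ and $v'_\lambda=2F(1)-\|g\|^2$.

Since $\sum_k k\lambda^k<\infty$, we may differentiate $F$ term by term. By stationarity we can place the differentiated factor at time $0$, and by self-adjointness we can move the earlier factors to the left side of the inner product. This gives
$$\begin{aligned}\frac{dF}{d\tau}&=-\sum_{k,l\ge0}\lambda^{k+l+1}E\big\langle L_{i_{-1}}\cdots L_{i_{-k}}g,\;D_{i_0}L_{i_1}\cdots L_{i_l}g\big\rangle\\ &=-\lambda\sum_pE\Big[1\{i_0=p\}\big\langle D_p^{1/2}f(i_{-1},i_{-2},\dots),\,D_p^{1/2}f(i_1,i_2,\dots)\big\rangle\Big].\end{aligned}$$
If the series for $f$ is truncated at $k=n$, then $D_p^{1/2}f$ takes finitely many values. Expand these in an orthonormal basis of their span and apply (3.2) to each coordinate. The corresponding expectation is nonnegative. The truncations converge uniformly, so $dF/d\tau\le0$. ∎

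### A.2. Proof of Theorem 1(ii)

Choose $p$, $n$ and $\phi$ for which the left side of (3.2) equals $-\eta<0$.

On a sufficiently large finite set with uniform distribution $\mu$, take orthonormal mean-zero functions $e_s$ indexed by the words $s$ of length $|s|\le n$ in the letters $1,\dots,P$. The empty word $\emptyset$ is included. Let $z=\sum_{|s|=n}\phi(s)e_s$. After an orthogonal transformation of $L_0^2(\mu)$, we may assume that $z$ is supported on two points, where it has opposite signs.

Write $qs$ for the word $s$ with the letter $q$ placed in front. Define
$$K'_q(x,y)=\mu(y)\Big[1+\epsilon\sum_{|s|<n}\{e_{qs}(x)e_s(y)+e_s(x)e_{qs}(y)\}\Big],$$
$$K_q(x,y)=K'_q(x,y)+\epsilon\,1\{q=p\}\,\mu(y)z(x)z(y).$$
For small $\epsilon>0$ these are $\mu$-reversible Markov kernels. Since $z(x)z(y)\le0$ for $x\ne y$, each $K'_q$ dominates $K_q$ in Peskun's sense.

Take $g=e_\emptyset$. Each $K'_q$ changes the length of a word by one. Hence $\langle z,K'_{j_1}\cdots K'_{j_k}g\rangle$ vanishes for $k<n$ and equals $\epsilon^n\phi(j_1,\dots,j_n)$ for $k=n$.

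Expand $c_k-c'_k$ into products that contain the rank-one term at least once. A nonzero product needs at least $n$ factors before the first such term and $n$ after the last. Therefore
$$c_k=c'_k\quad(k\le2n),\qquad c_{2n+1}-c'_{2n+1}=-\eta\,\epsilon^{2n+1}.$$
Also $|c_k|,|c'_k|\le(B\epsilon)^k$ for a constant $B$. It follows that
$$v'_\lambda(g)-v_\lambda(g)=2(\lambda\epsilon)^{2n+1}\{\eta+O(\epsilon)\}$$
uniformly in $\lambda\in(0,1]$. This is positive for small $\epsilon$. ∎

### A.3. Proof of Theorem 1(iii)

Take $p,n,\phi,\eta$ as in A.2. We first build a Gaussian sampler with overlapping blocks, and then represent it as a standard Gibbs sampler.

*A labelled graph.* The vertices are an extra point $*$ and the words $s=(j_1,\dots,j_k)$, $0\le k\le n$, in which adjacent letters differ. Their labels are
$$\ell(j_1,\dots,j_k)=j_1,\qquad \ell(\emptyset)=0,\qquad \ell(*)=p.$$
Join each nonempty word $(j_1,\dots,j_k)$ to $(j_2,\dots,j_k)$ with weight one. Join $*$ to each word $s$ of length $n$ with $\ell(s)\ne p$, with weight $\phi(s)$. Let $G$ be the symmetric matrix of weights. No edge joins two vertices with the same label.

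Let $x=(x_s)$ be $\mathrm N(0,\Gamma)$, where $\Gamma=I+\epsilon G$ and $\epsilon>0$ is small. In the first sampler, Step $q$ keeps the coordinates labelled $q$ and redraws all the others. The second sampler is the same, except that Step $p$ also redraws $x_*$. Take $g=x_\emptyset$.

*The autocovariances.* Coordinates with a common label are orthonormal. On linear functions of $x$ we therefore have $Q_qf=\sum_{\ell(s)=q}\langle f,x_s\rangle x_s$. Consecutive labels in the scan differ, and none is $0$, so only off-diagonal entries of $\Gamma$ occur in
$$\langle g,Q_{i_1}\cdots Q_{i_k}g\rangle=\epsilon^{k+1}\sum G_{\emptyset s_1}G_{s_1s_2}\cdots G_{s_k\emptyset}. \tag{A.1}$$
The sum is over vertices with $\ell(s_t)=i_t$. For the second sampler, the same formula holds with the walks through $*$ omitted.

Give $*$ length $n+1$. Every edge changes the length by one, so a walk through $*$ has $k\ge2n+1$. When $k=2n+1$, such a walk requires $i_{n+1}=p$ and is determined by the scan. It has
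$$s_n=(i_n,\dots,i_1),\qquad s_{n+1}=*,\qquad s_{n+2}=(i_{n+2},\dots,i_{2n+1}),$$
and its weight is $\phi(s_n)\phi(s_{n+2})$. Taking expectations gives
$$c_k=c'_k\quad(k\le2n),\qquad c_{2n+1}-c'_{2n+1}=-\eta\,\epsilon^{2n+2}.$$
If $B$ is the largest absolute row sum of $G$, then (A.1) gives $|c_k|,|c'_k|\le(B\epsilon)^{k+1}$ for $k\ge1$. Hence
$$v'_\lambda(g)-v_\lambda(g)=2\lambda^{2n+1}\epsilon^{2n+2}\{\eta+O(\epsilon)\}$$
uniformly in $\lambda\in(0,1]$. This is positive for small $\epsilon$.

*Representation as a Gibbs sampler.* We split each coordinate into additive shares, as in secret sharing. For each vertex $s$ and each $q\in\{1,\dots,P\}$ with $q\ne\ell(s)$, introduce a variable $\xi_{s,q}$ on the circle $\mathbb R/\mathbb Z$. Set
$$\psi_q=(\xi_{s,q}:\ell(s)\ne q),\qquad x_s=\Phi^{-1}\Big(\sum_q\xi_{s,q}\bmod1\Big),$$
where $\Phi$ is the standard normal distribution function. Let the target density of $\psi$, relative to the uniform distribution, be the ratio of the $\mathrm N(0,\Gamma)$ density to the $\mathrm N(0,I)$ density at $x$.

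Under the uniform distribution, conditioning on $\psi_{-q}$ fixes the $x_s$ labelled $q$ and leaves the others independent and standard normal. Under the target, therefore, $x\sim\mathrm N(0,\Gamma)$, and the standard Gibbs update of $\psi_q$ performs Step $q$ of the first sampler on $x$.

Finally, fix $q_0\ne p$. Let $\alpha$ be uniform on the circle, transform $\xi_{*,q_0}$ to $\xi_{*,q_0}+\alpha$, and draw $\alpha$ in Step $p$ only. The transformed variable is independent of $\psi$. Step $p$ thus redraws $\psi_p$ and $\xi_{*,q_0}$ given the remaining shares, and so also redraws $x_*$. The other steps are unchanged. This is the second sampler. ∎

### A.4. Proof of Corollaries 1 and 2

For Corollary 1, suppose that (3.2) holds. We claim that if the word $(p,j_1,\dots,j_n)$ occurs with positive probability, then so does
$$(j_n,\dots,j_1,p,j_1,\dots,j_n).$$
Otherwise, let $\chi$ be the indicator of $(j_1,\dots,j_n)$ and take $\phi=1-M\chi$ in (3.2). The coefficient of $M^2$ is zero and that of $M$ is negative, so (3.2) fails for large $M$.

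Start from any word of length two that has positive probability, and apply the claim repeatedly. We obtain arbitrarily long words of positive probability that use at most two letters. This contradicts the hypothesis.

Corollary 2(i) follows from Theorem 1(i) and Section 2.1. For (ii), let $\omega'_j\ge\omega_j$ and write $\alpha'=\alpha+\gamma$, where $\gamma$ is independent of $(\psi,\alpha)$ and has independent $\mathrm N(0,\omega_j'^2-\omega_j^2)$ components. Adjoining $\gamma$ to each $\mathcal F_p$ does not change the autocovariances of $g(\psi)$. The enlarged field contains
$$\sigma\Big\{\big(\psi+\textstyle\sum_j\alpha'_jd_j\big)_{-p},\ \alpha'^{\,c}_{(p)}\Big\},$$
which defines Step $p$ under the more diffuse prior. Theorem 1(i) applies.

The flat-prior step conditions on $\psi_{-p}$ modulo the directions belonging to $\alpha_{(p)}$. This is $\mathcal F_p$-measurable under every proper prior, so Theorem 1(i) applies again. ∎

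### A.5. Proof of Theorem 2

Let $m$ be the stationary distribution of $\Pi$, and let $\Pi^*(p,q)=m_q\Pi(q,p)/m_p$. Given $i_0$, the future and the reversed past are independent Markov chains with transition matrices $\Pi$ and $\Pi^*$. If $\Pi=\Pi^*$, the left side of (3.2) is $m_p$ times a square.

Otherwise $\Pi(p,\cdot)\ne\Pi^*(p,\cdot)$ for some $p$. Distinct probability vectors are linearly independent, so there is a function $\phi$ with
$$(\Pi\phi)(p)=1,\qquad(\Pi^*\phi)(p)=-1. \tag{A.2}$$
Then (3.2) fails with $n=1$. Thus (a) and (b) are equivalent. Since $\Pi(p,p)=0$, we may take $\phi(p)=0$.

Give tuples $f=(f_q)$ the squared norm $\sum_qm_q\|f_q\|^2$, and let $Q$ be the orthogonal projection $(Qf)_q=Q_qf_q$. The transition operator of $(i_t,X_t)$ is $\Pi Q$, which has the same spectral radius as $Q\Pi Q$. Under (a) the latter is self-adjoint. Under (2.1) we have $Q'=Q'Q=QQ'$, and so
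$$\rho'=\|Q'(Q\Pi Q)Q'\|\le\|Q\Pi Q\|=\rho.$$
This proves (c).

Now suppose that (a) fails, and take $p$ and $\phi$ from (A.2). Use the two Gaussian samplers of A.3 with a different graph. Its vertices are $1,\dots,P$ and $*$, with labels $\ell(q)=q$ and $\ell(*)=p$. Its weights are $G_{qq'}=1$ for $q\ne q'$ and $G_{q*}=\delta\phi(q)$.

On linear functions, $Q'\Pi Q'$ and $Q\Pi Q$ are represented on the ranges of $Q'$ and $Q$ by the matrices $\epsilon\Pi$ and $\epsilon M_\delta$, where
$$M_\delta=\begin{pmatrix}\Pi&\delta b\\ \delta e^{\mathsf T}&0\end{pmatrix},\qquad b_q=\Pi(q,p)\phi(q),\quad e_q=\Pi(p,q)\phi(q).$$
A nonzero $z$ is an eigenvalue of $M_\delta$ exactly when it is an eigenvalue of $\Pi+\delta^2be^{\mathsf T}/z$. By (A.2), the simple eigenvalue $1$ of $M_0$ therefore moves to
$$1+\delta^2(m^{\mathsf T}b)(e^{\mathsf T}\mathbf 1)+O(\delta^4)=1-m_p\delta^2+O(\delta^4).$$

If $\Pi$ has period $d$, its eigenvalues of modulus one are the $d$th roots of unity, each simple. Assigning $*$ to the cyclic class of $p$ shows that the spectrum of $M_\delta$ is invariant under multiplication by these roots. The other eigenvalues stay inside the unit circle for small $\delta$. We can thus fix $\delta>0$ so that $M_\delta$ has spectral radius less than one.

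It remains to consider nonlinear functions. Gaussian conditional expectations preserve the homogeneous chaos of each degree $k$, and act on it as the $k$th symmetric tensor power of their action on linear functions (Janson (1997, Chapter 4)). For $q\ne q'$, the product $Q_qQ_{q'}$ has norm $O(\epsilon)$ on linear functions. It therefore has norm $O(\epsilon^2)$ on the sum of all higher degrees. Because $\Pi$ has zero diagonal, the same bound holds there for $Q\Pi Q$, and likewise for $Q'\Pi Q'$. For small $\epsilon$ we conclude that $\rho<\epsilon=\rho'$.

Both samplers are PMG samplers. Take $\psi_q=x_{q+1}$, with indices modulo $P$, and append $x_*$ to a block other than $\psi_p$. Give every coordinate its own flat location parameter. Step $q$ draws the parameters of those coordinates outside $\psi_q$ that it is to redraw. ∎

### A.6. Proof of Lemma 1

Extend $Q_t$ periodically, and let $V_T$ be the variance of $\sum_{t=1}^{TP}a_tg(X_t)$. Starting from $y_{TP+1}=0$, define backwards
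$$y_t=Q_t(a_tg+y_{t+1}),\qquad u_t=(I-Q_t)(a_tg+y_{t+1}).$$
Then $y_t=\sum_{s=t}^{TP}a_sQ_t\cdots Q_sg$ and $\|y_t\|^2+\|u_t\|^2=\|a_tg+y_{t+1}\|^2$. Summing the latter identity gives
$$V_T=\sum_t\big\{a_t^2\|g\|^2+2a_t\langle g,y_{t+1}\rangle\big\}=\|y_1\|^2+\sum_t\|u_t\|^2. \tag{A.3}$$

Let $\bar u_p$ and $\bar y_p$ be the averages of $u_{jP+p}$ and $y_{jP+p}$ over $j=0,\dots,T-1$, allowing $p=P+1$ for $\bar y_p$. From $y_{t+1}-y_t=u_t-a_tg$ we obtain
$$\bar y_p=\bar y_1+\sum_{q<p}\bar u_q-\theta_pg,\qquad \sum_q\bar u_q=g-\frac{y_1}T. \tag{A.4}$$
By (A.3), $\|\bar u\|^2\le V_T/T$ and $\|y_1\|^2\le V_T$. If $V_T/T$ is bounded along a subsequence, then $\bar u$ has a weak limit point, and by (A.4) that point is a decomposition. This proves the first assertion.

Now let $w$ be a decomposition. Substitute (A.4) into the first expression in (A.3), and use $\sum_p(2a_p\theta_{p+1}-a_p^2)=\sum_p(\theta_{p+1}^2-\theta_p^2)=1$. The result is
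$$\frac{V_T}T=-\|g\|^2+2\langle g,\bar y_1\rangle+2\sum_q(1-\theta_q)\langle g,\bar u_q\rangle.$$
Since $\langle w_p,\bar y_p\rangle=0$ for $p\le P$, (A.4) also gives
$$\langle g,\bar y_1\rangle=\sum_p\theta_p\langle w_p,g\rangle-\sum_{q<p}\langle w_p,\bar u_q\rangle.$$
Combine these two equations. Replace $g$ by $\sum_pw_p$ on the left of each inner product, and by $\sum_q\bar u_q+y_1/T$ on the right. The coefficient of $\langle w_p,\bar u_q\rangle$ becomes
$$1-2\cdot1\{q<p\}+2(\theta_p-\theta_q)=(I-C)_{pq}.$$
Therefore
$$\frac{V_T}T=\langle w,(I-C)\bar u\rangle+\frac1T\sum_p(2\theta_p-1)\langle w_p,y_1\rangle. \tag{A.5}$$

The right side of (A.5) is at most a constant times $(V_T/T)^{1/2}$. Hence $V_T/T$ is bounded and the last term tends to zero. Along any subsequence on which $\bar u$ converges weakly to $u$, we have $V_T/T\to\langle w,(I-C)u\rangle$ for every decomposition $w$. Taking $w=u$ and using the skew-symmetry of $C$ shows that this limit is $\|u\|^2$. Thus $u$ satisfies (4.2).

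If $\hat u$ also satisfies (4.2), then $u-\hat u$ is orthogonal to both $(I-C)u$ and $(I-C)\hat u$. Subtracting gives $\|u-\hat u\|^2=0$. So $u$ is unique, and $V_T/T\to\|u\|^2$ along the full sequence. ∎

### A.7. Proof of Theorem 3

*Upper bound.* We may assume $\sigma^2(g)<\infty$. By (2.1), the decomposition $u$ of the first sampler is also a decomposition for the second. Lemma 1 for the second sampler gives
$$\|u'\|^2=\langle u,(I-C)u'\rangle\le\|I-C\|\,\|u\|\,\|u'\|.$$
Since $C$ is skew-symmetric, $\|I-C\|^2=1+\|C\|^2$. Hence $\sigma'^2\le(1+\|C\|^2)\sigma^2$.

For equal weights, $C\mathbf 1=0$. The vectors $(z^p)_p$ with $z^P=1$ and $z\ne1$ are eigenvectors with eigenvalues $(z+1)/(z-1)$, so $\|C\|=\cot(\pi/P)$. When $a_P=1$, the same formula holds for the $P$ roots of $z^P=-1$, so $\|C\|=\cot\{\pi/(2P)\}$. This proves both inequalities.

*Sharpness.* Let $w_1,\dots,w_P,h_2,\dots,h_P$ be a basis of $\mathbb R^{2P-1}$, and put $h_1=-\sum_{p\ge2}h_p$. Expand a standard normal vector as
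$$Z=\sum_p\xi_pw_p+\sum_{p\ge2}\zeta_ph_p,$$
and take $\psi_1=\xi_1$ and $\psi_p=(\xi_p,\zeta_p)$ for $p\ge2$. Identify each vector $w$ with the linear function $w^{\mathsf T}Z$. On linear functions, $I-Q_p$ projects onto $\operatorname{span}(w_p,h_p)$ for $p\ge2$, and $I-Q_1$ projects onto $\operatorname{span}(w_1)$.

Add one flat working parameter to all the $\zeta_p$ and draw it in Step 1. This enlarges the last subspace to $\operatorname{span}(w_1,h_1)$.

Let $g=\sum_pw_p$. All functions in the proof of Lemma 1 are then linear. For the standard sampler the only linear decomposition is $w$. For the marginal sampler the linear decompositions are $w+th$, $t\in\mathbb R$, and (4.2) requires $\langle h,(I-C)(w+th)\rangle=0$. Solving for $t$ yields
$$\sigma^2=\|w\|^2,\qquad \sigma'^2=\|w\|^2+\frac{\langle h,Cw\rangle^2-\langle h,w\rangle^2}{\|h\|^2}. \tag{A.6}$$

The largest singular value of the nonzero skew-symmetric matrix $C$ has multiplicity at least two. There is therefore a unit vector $\nu\in\mathbb R^P$ with $\sum_p\nu_p=0$ and $\|C\nu\|=\|C\|$. Fix a unit vector $e\in\mathbb R^{2P-1}$. At the configuration
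$$h_p=\nu_pe,\qquad w_p=(C\nu)_pe,$$
the ratio of the two expressions in (A.6) equals $1+\|C\|^2$. This configuration is a limit of bases, and the expressions are continuous there. Both constants are therefore sharp.

For equal weights, $\sum_p(C\nu)_p=0$. We may then choose the approximating bases so that $w_1,\dots,w_{P-1},h_2,\dots,h_P$ span a hyperplane containing $e$, while $\sum_pw_p$ is a short vector normal to it. In that case $g$ is a multiple of $\xi_P$, which is untransformed and changes only in Step $P$. ∎

### A.8. Proof of Theorem 4

**(i)** Assume $v_1^{\rm cyc}(g)<\infty$. Let $u$ be given by Lemma 1 with equal weights, so that $v_1^{\rm cyc}=P\|u\|^2$. For the uniform non-repeating scan and $\lambda<1$, put
$$f_p=\sum_{k\ge0}\lambda^kE(Q_{i_1}\cdots Q_{i_k}g\mid i_0=p),\qquad F=g+\frac\lambda{P-1}\sum_qQ_qf_q.$$
Conditioning on $i_1$ gives $f_p=F-\lambda Q_pf_p/(P-1)$. Averaging this relation over $p$ gives
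$$v_\lambda=\Big(2-\frac2P\Big)\langle g,F\rangle-\Big(1-\frac2P\Big)\|g\|^2.$$
Applying $Q_p$ to the same relation gives
$$g=F-\frac{\lambda}{P-1+\lambda}\sum_pQ_pF.$$
The coefficient here is at most $1/P$, so $\langle g,F\rangle\ge P^{-1}\sum_p\|F-Q_pF\|^2$. By the Cauchy–Schwarz inequality,
$$\langle g,F\rangle=\sum_p\langle u_p,F-Q_pF\rangle\le\|u\|\,\{P\langle g,F\rangle\}^{1/2}.$$
Thus $\langle g,F\rangle\le P\|u\|^2$, and (i) follows on letting $\lambda\uparrow1$.

**(ii)** Choose $p$ with $\Pr(i_0=p)\le1/P$. Let the components of $\psi$ be independent standard normal variables, and let $g=\psi_p$. Then $v_1^{\rm cyc}=P$, and $c_k$ is the probability that $k$ consecutive positions of the scan avoid $p$. In particular, $c_k$ is nonincreasing and
$$c_1\ge1-\frac1P,\qquad \frac{c_2}{c_1}\ge\beta:=\frac{P-2}{P-1}.$$

Let $\phi_k$ indicate that its first $k$ arguments avoid $p$. Apply (3.2) to linear combinations of the $\phi_k$, and sum over the values of $i_0$ other than $p$. This shows that the matrix $(c_{k+l+1})_{k,l\ge0}$ is positive semidefinite. Hence $c_2^2\le c_1c_3$ and $c_{2k+1}^2\le c_{2k-1}c_{2k+3}$, which together give $c_{2k+1}\ge c_1\beta^{2k}$. Using $c_{2k}\ge c_{2k+1}$,
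$$v_1=2\sum_{k\ge0}c_k-1\ge\frac{4c_1}{1-\beta^2}-1\ge\frac{4(P-1)^3}{P(2P-3)}-1\ge2P-4.\qquad∎$$

## B. Calculations for the Gaussian Example

Take vectors $e_1,e_2,e_3$ in $\mathbb R^3$ with Gram matrix $A$, so that $\sum_p\psi_pe_p$ is standard normal. The third column of $A^{-1}$ is $(-b,b,s)$, where
$$s=\Big(1-\frac{2c^2}{1-\varrho}\Big)^{-1},\qquad b=\frac{cs}{1-\varrho}.$$
For the standard sampler, the linear decomposition of $g=\psi_3$ is $w=(-be_1,be_2,se_3)$. For the marginal sampler, the linear decompositions are $w+th$ with $h=(e_1,e_2,-e_1-e_2)$.

With equal weights, $(Cw)_p=(w_{p-1}-w_{p+1})/3$, indices being taken modulo 3. We find $\langle h,w\rangle=0$, $\langle h,Cw\rangle=-2\varrho b$ and $\|h\|^2=4+2\varrho$. As in (A.6),
$$\sigma^2=s^2+2b^2,\qquad \sigma'^2=\sigma^2+\frac{2\varrho^2b^2}{2+\varrho}.$$
For $\varrho=0.9$ and $c=0.2$ we have $s=5$ and $b=10$, which gives $225$ and $280.9$. If $c^2=0.4(1-\varrho)$ and $\varrho\uparrow1$, then $s=5$ and $|b|\to\infty$, so the ratio tends to $4/3$.

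Both chains are Gaussian autoregressions, whose rate is the spectral radius of the conditional mean map (Roberts and Sahu (1997)). At $\varrho=0.9$ and $c=0.2$, one iteration of the standard sampler acts on the mean of $(\psi_2,\psi_3)$ by
$$\begin{pmatrix}0.81&0.38\\0.342&0.116\end{pmatrix},$$
which has spectral radius $0.963$. After an iteration of the marginal sampler, the mean of $\psi$ has the form $\Delta\cdot(1/2,-1/2,-c)$. Each further iteration multiplies $\Delta$ by $\varrho(1+\varrho)/2+c^2(2+\varrho)=0.971$.
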